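# Prophet Secretary Without Giving Up the Prophet Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who must accept one of $n$ independent nonnegative offers with known distributions can earn half of the expected maximum, $OPT$, in every arrival order. Esfandiari, Hajiaghayi, Liaghat and Monemizadeh showed that decreasing thresholds approach the ratio $1-1/e$ when the order is uniformly random. The optimal ratio for random order is now known to be $\Gamma\approx0.7226$. However, both their algorithm and the optimal one can earn a vanishing fraction of $OPT$ in a bad order.

We ask how much an algorithm can gain from random order if it must keep the full ratio $1/2$ in every order. The answer depends on what the algorithm knows.

- If it knows the distributions and sees which customer arrives, it can earn $OPT/2$ in every order and $0.7\cdot OPT$ in random order. It can also earn $OPT/3$ and $\Gamma\cdot OPT$, respectively. These two results use the value of $\Gamma$ as a black box and make no claim about running time.
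- In the same model, an explicit algorithm achieves $1/2$ and $1-1/e$ together against the ex-ante relaxation. The same pair holds for welfare maximization with XOS buyers. In both settings each of the two ratios is optimal on its own.
- If it does not see identities, it cannot exceed $5/8<1-1/e$ in random order. The optimal ratio for a single threshold with random tie-breaking is exactly $\frac14+\frac1{4\ln2}\approx0.61$.
- If it knows only $n$ and $OPT$, it cannot exceed $1/2+1/n$.

We leave open whether $0.7$ can be raised to $\Gamma$.

## 1 Introduction

A guarantee for online selection depends on an assumption about the arrival order. A seller can estimate what her customers are willing to pay, but she can hardly verify that they will come in a uniformly random order. She would like a rule that profits from randomness when it is there and remains safe when it is not. We study whether such a rule exists in the most basic selling problem.

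**Prophet Inequality.** Independent nonnegative values $X_1,\dots,X_n$ with known distributions are revealed one at a time, and one of them may be accepted on arrival. Krengel, Sucheston and Garling [18] proved that half of $OPT=E[\max_iX_i]$ can be earned in any order, and that this is tight. A single threshold suffices: either the median of the maximum [22] or $OPT/2$ [17].

**Prophet Secretary.** Esfandiari, Hajiaghayi, Liaghat and Monemizadeh [9] introduced the version with a uniformly random order. They gave decreasing thresholds, proportional to $OPT$, whose ratio tends to $1-1/e$. Ehsani et al. [7] obtained $1-1/e$ from one threshold with random tie-breaking. This ratio was surpassed in [2], and later raised to $0.669$ [6], $0.688$ [5] and $0.7221$ [14]. Singhal [23] determined the optimal ratio $\Gamma=0.722635\ldots$. Knowing only $n$ and $OPT$ already gives $0.6902$ [13], and even $0.7005$ [20].

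These improvements can cost the whole classical guarantee. In two examples below we use a *rare prize*: a rare prize with mean $L$ and probability $\epsilon$ equals $L/\epsilon$ with probability $\epsilon$, and zero otherwise.

First consider the algorithm of [9]. Its next-to-last threshold is $\tau_{n-1}<2\cdot OPT/n$. On the deterministic sequence $0,\dots,0,\tau_{n-1},OPT$, it earns only $\tau_{n-1}$.

The optimal random-order algorithm is no safer. Take deterministic values $k/3$ for $k=1,\dots,m$, and a rare prize with mean $1$ and probability $\epsilon<1/(2m)$. Present the deterministic values in decreasing order, followed by the prize. On seeing $k/3$, the algorithm values waiting at no less than $(1-\epsilon)\frac{k-1}3+\frac12>\frac k3$. It therefore rejects all deterministic values and earns $1$, although $OPT\ge m/3$.

### 1.1 Further Related Work

**Simultaneous Guarantees.** The closest question we know of is due to Kaplan, Naori and Raz [15]. They study the secretary problem with a sample of the candidates and prove a trade-off between adversarial and random order. Mirrokni, Oveis Gharan and Zadimoghaddam [21] studied simultaneous guarantees for budgeted allocation. Kehne and Kesselheim [16] combine prophet and secretary guarantees for i.i.d. values, where the uncertainty concerns the distribution. We know of no earlier result that combines the ratio $1/2$ in every order with a larger ratio in random order for the prophet inequality.

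**Unknown Order.** Ezra, Feldman, Gravin and Tang [10] and Chen, Sun and Tang [4] compare an algorithm that does not know the order with one that does. Banerjee, Jiang and Munagala [3] consider instances on which more than $1/2$ is attainable in every order and for every monotone utility, and they retain half of this excess. Their thresholds, like ours, depend on the set of customers seen so far. These works do not give improved guarantees for random order. Identity-blind algorithms are studied in [11].

## 2 Our Contributions

An instance consists of independent nonnegative values $X_1,\dots,X_n$ with $0<OPT<\infty$. Unless stated otherwise, we use the information model of [9]: the algorithm knows the distributions, and at step $k$ it sees the identity $\pi_k$ and the value $X_{\pi_k}$. It is not told the future order or whether that order is random.

An algorithm is **$(\rho,\gamma)$-competitive** if, on every instance, its expected value is

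- at least $\rho\cdot OPT$ for every fixed order, and
- at least $\gamma\cdot OPT$ for a uniformly random order.

Necessarily $\rho\le1/2$ and $\gamma\le\Gamma$. Our main theorem shows that insisting on $\rho=1/2$ costs less than $0.023$ in random order.

**Theorem 1.** *There is a $(1/2,\,0.7)$-competitive algorithm.*

The same method makes the optimal random-order ratio compatible with a constant ratio in every order.

**Theorem 2.** *There is a $(1/3,\,\Gamma)$-competitive algorithm.*

Both algorithms play optimally for random order, subject to accepting every value above a cap.

> **Algorithm Capped Prophet Secretary**
>
> **Input:** The distributions, and a cap $c$ with a tie-breaking probability. Values that pass the cap are called *high*.
>
> 1. For each set $S$ of customers, let $V_c(S)$ be the optimal random-order value on $S$ among algorithms that never reject a high value.
> 2. When a value $x$ arrives and the set $S$ is still to come, accept $x$ if it is high or if $x\ge V_c(S)$.

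**Remark 3.** Theorems 1 and 2 use one external result, $0.7226\le\Gamma\le0.7227$ [23]. The direct computation of $V_c$ ranges over all subsets, and we do not claim that the algorithm is efficient. We do not know whether a $(1/2,\Gamma)$-competitive algorithm exists.

In every order, the capped algorithm inherits the usual lower bound for the single threshold $c$. The difficulty is to bound the loss that forced acceptances cause in random order. We do this through an auxiliary instance. In it, the high values are removed and each customer carries a rare prize that represents the opportunity cost of stopping before he arrives. We show that the capped algorithm collects a fixed fraction of the gain from stopping in this instance, and we bound that gain using $\Gamma$.

Against the stronger ex-ante benchmark $EA\ge OPT$, defined in Section 3, safety costs nothing. The separate optimal ratios for this benchmark are $1/2$ [1] and $1-1/e$ [19].

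**Theorem 4.** *An explicit algorithm earns at least $EA/2$ in every order and at least $(1-1/e)EA$ in random order. Neither constant can be improved, even if the other guarantee is dropped.*

This result extends to combinatorial auctions. Buyers arrive online with independent valuations over a finite set of goods, and each receives an irrevocable bundle. A valuation is *XOS* if it is the maximum of finitely many nonnegative additive functions. The benchmark is the expected optimal welfare. The ratios $1/2$ for arbitrary order [12] and $1-1/e$ for random order [7] were obtained by different algorithms. The first is optimal already for one good. Esfandiari and Hajiaghayi [8] proved that no online algorithm exceeds the second, even with unlimited computation. We attain both at once.

**Corollary 5.** *There is a $(1/2,\,1-1/e)$-competitive algorithm for welfare maximization with independent XOS buyers whose distributions are known and whose identities and valuations are revealed on arrival.*

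The corollary makes no claim about incentives or running time.

Finally, we show that the simple algorithms of the prophet secretary literature cannot achieve these guarantees. A *single-threshold* algorithm chooses in advance, possibly at random, one threshold and one tie-breaking probability for all customers. An *identity-blind* algorithm knows the distributions but sees only the sequence of values. A *mean-only* algorithm sees identities and values, but initially knows only $n$ and $OPT$. The last two kinds may be adaptive and randomized. The algorithm of [9] is both identity-blind and mean-only.

**Theorem 6.** *The largest $\gamma$ for which a single-threshold algorithm is $(1/2,\gamma)$-competitive is $\kappa=\frac14+\frac1{4\ln2}\approx0.6107$.*

**Theorem 7.** *No identity-blind algorithm is $(1/2,\gamma)$-competitive with $\gamma>5/8$.*

**Theorem 8.** *Let $n\ge3$ and $0\le\eta\le1/2$. If a mean-only algorithm is $(\frac12-\eta,\gamma)$-competitive on instances with $n$ customers, then $\gamma\le\frac12+\sqrt\eta+\frac1n$.*

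Thus, for large $n$, knowing the distributions in addition to $OPT$ is worth less than $0.023$ when only random order matters [20, 23]. It is worth at least $0.2-1/n$ when the prophet inequality must be kept.

Section 4 proves Theorem 6, and Section 5 proves Theorem 4 and Corollary 5. Theorems 1 and 2 are proved in Section 6, and Theorems 7 and 8 in Section 7.

## 3 Preliminaries

Let $M=\max_iX_i$, and write $S-i$ for $S\setminus\{i\}$. The optimal random-order value on a set $S$ satisfies $V(\emptyset)=0$ and
$$V(S)=\frac1{|S|}\sum_{i\in S}E\big[\max\{X_i,V(S-i)\}\big].$$
The constant $\Gamma$ is the infimum of $V([n])/OPT$ over all instances of all sizes. By [23, Theorems 1.1 and F.1], $0.7226\le\Gamma\le0.7227$.

For $c\ge0$, let $U(c)=\sum_iE[(X_i-c)^+]$. The ex-ante relaxation may sell one item in expectation. We use its dual form as the definition:
$$EA=\inf_{c\ge0}\big(c+U(c)\big).$$
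Since $M\le c+\sum_i(X_i-c)^+$, we have $c+U(c)\ge EA\ge OPT$ for every $c$.

**Cutoffs.** A *cutoff* is a number $c\ge0$ together with a probability $r$. Customer $i$ is *high* if $X_i>c$, or if $X_i=c$ and an independent coin of bias $r$ shows heads. Otherwise he is *low*. Let $y$ be the probability that all customers are low.

By varying $r$, we can obtain any $y$ between $\Pr[M<c]$ and $\Pr[M\le c]$. Hence the attainable pairs $(c,y)$ form a continuous curve, which we call the *cutoff curve*. It starts at $(0,0)$, both coordinates are non-decreasing along it, and $c\to\infty$ and $y\to1$. The function $U(c)$ is continuous along it.

For a cutoff with $y>0$, define
$$\lambda_i=-\ln\Pr[i\text{ is low}],\qquad u_i=E[(X_i-c)^+],\qquad H_i=c(1-e^{-\lambda_i})+u_i.$$
Thus $H_i=E[X_i\mathbf 1\{i\text{ is high}\}]$. We write $\lambda(S)$ and $u(S)$ for sums over $S$, and put $\lambda=\lambda([n])$ and $U=u([n])$. In particular, $y=e^{-\lambda}$.

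**Three functions.** For $b\ge0$, with values at zero defined by continuity, let
$$g(b)=\int_0^1e^{-bt}dt=\frac{1-e^{-b}}b,\qquad h(b)=\frac b{e^b-1},\qquad \varphi(b)=\frac{e^b-1-b}{b^2}.$$
They satisfy
$$g'=-e^{-b}\varphi,\qquad e^bg=1+b\varphi,\qquad 1/g=e^bh=h+b.$$
The standard expansion $h(b)=1-\frac b2+\sum_{k\ge1}\frac{2b^2}{b^2+4\pi^2k^2}$ gives
$$1-\frac b2+\frac{b^2}{12}-\frac{b^4}{720}\le h(b)\le1-\frac b2+\frac{b^2}{12}.\tag{1}$$

We use the familiar lower bounds for a single threshold in arbitrary order [22] and in random order [6, 7]:
$$w(S)=c\big(1-e^{-\lambda(S)}\big)+e^{-\lambda(S)}u(S),\qquad \Phi(S)=c\big(1-e^{-\lambda(S)}\big)+g(\lambda(S))\,u(S).$$
Note that $w(S)\le\Phi(S)$. We need these bounds in the following forms.

**Proposition 9.** *Suppose an algorithm accepts every high value, and accepts a low value only if it is at least $w(R)$, where $R$ is the set still to come. Then in every order it earns at least $w([n])=c(1-y)+yU$.*

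**Proof.** We show by induction that, if the algorithm has not stopped and $S$ remains, it earns at least $w(S)$. This is clear for $S=\emptyset$. Let $i$ arrive next. Given that $i$ is low, the algorithm earns at least $w(S-i)$ whether it accepts or rejects. Its value is therefore at least
$$H_i+e^{-\lambda_i}w(S-i)=w(S)+\big(1-e^{-\lambda(S)}\big)u_i\ge w(S).\qquad\square$$

**Proposition 10.** *For every nonempty $S$,*
$$\Phi(S)\le\frac1{|S|}\sum_{i\in S}\big(H_i+e^{-\lambda_i}\Phi(S-i)\big).$$
*Consequently, accepting the first high value earns at least $\Phi([n])$ in random order.*

**Proof.** Let $b=\lambda(S)$. The coefficient of $c$ is $1-e^{-b}$ on both sides. For $j\in S$, the coefficient of $u_j$ on the right is
$$\frac1{|S|}\Big(1+\sum_{i\in S-j}e^{-\lambda_i}g(b-\lambda_i)\Big).$$
Each term of this sum satisfies
$$e^{-\lambda_i}g(b-\lambda_i)=\int_0^1e^{-bt}e^{-\lambda_i(1-t)}dt\ge g(b)-\lambda_i\int_0^1(1-t)e^{-bt}dt.$$
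Moreover, $\sum_{i\in S-j}\lambda_i\le b$ and $b\int_0^1(1-t)e^{-bt}dt=1-g(b)$. Hence the coefficient of $u_j$ is at least $g(b)$, as required.

The value of accepting the first high customer satisfies the recursion in the statement with equality. The second claim follows by induction. $\square$

## 4 One Threshold Gives Exactly $\frac14+\frac1{4\ln2}\approx0.61$

**Proof of Theorem 6.** Let $\psi(b)=\frac12(1-e^{-b}+g(b))$, so that $\psi(\ln2)=\kappa$. On $[0,1]$ we have $\varphi\le e-2<1$, and hence $\psi'=\frac12e^{-b}(1-\varphi)>0$.

We first find a cutoff with $w([n])\ge\frac12(c+U)$ and $\Phi([n])\ge\kappa(c+U)$. By Propositions 9 and 10, such a cutoff is $(1/2,\kappa)$-competitive. Fix one point of the cutoff curve with $y=1/e$ and one with $y=1/2$.

- If $c\ge U$ at the first point, then $w([n])=(1-\frac1e)c+\frac1eU\ge\frac12(c+U)$ and $\Phi([n])=(1-\frac1e)(c+U)$.
- If $c\le U$ at the second point, then $w([n])=\frac12(c+U)$ and $\Phi([n])=\frac c2+\frac U{2\ln2}\ge\kappa(c+U)$.
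- Otherwise $c=U$ at some point between them. There $\lambda\in[\ln2,1]$, so $w([n])=\frac12(c+U)$ and $\Phi([n])=\psi(\lambda)(c+U)\ge\kappa(c+U)$.

For the converse, take $m$ customers of deterministic value $1$, and a rare prize with mean $1+\delta$ and probability $\delta^2$. Then $OPT=2+\delta-\delta^2$. Given the chosen cutoff, let $Y$ be the probability that all $m$ ones are low.

If the prize comes last, the algorithm earns at most $1+\delta E[Y]$. The guarantee $OPT/2$ therefore forces $E[Y]\ge(1-\delta)/2$.

In random order, the number of ones before the prize is uniform on $\{0,\dots,m\}$. Given the cutoff, the algorithm earns at most
$$1-Y+\frac{1+\delta}{m+1}\sum_{k=0}^mY^{k/m}\le1-Y+\int_0^1Y^tdt+\delta+\frac1m.$$
The function $1-Y+\int_0^1Y^tdt$ is concave on $[0,1]$. On $[1/e,1]$ it equals $2\psi(\ln(1/Y))$ and is decreasing. For small $\delta$, Jensen's inequality thus bounds the expected value by $2\psi\big(\ln\frac2{1-\delta}\big)+\delta+\frac1m$. Letting $\delta\to0$ and $m\to\infty$ gives $\gamma\le\kappa$. $\square$

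## 5 A Moving Floor Gives $\frac12$ and $1-\frac1e$ Together

Before the main theorem, we show a simple way to use identities. We start from the threshold of Ehsani et al. [7], and additionally reject any value below an amount that the remaining customers guarantee in every order.

**Proof of Theorem 4.** Fix a cutoff with $y=1/e$. Let $T=EA/2$, and define the floor
$$f(S)=\min\Big\{T,\ \sum_{j\in S}E[(X_j-T)^+]\Big\}.$$
The algorithm accepts a value if it is high and at least $f(R)$, where $R$ is the set still to come.

Call the algorithm without the floor *static*. By Proposition 10, the static algorithm earns at least $(1-1/e)(c+U)\ge(1-1/e)EA$ in random order.

Suppose first that $c\ge T$. Then the floor has no effect. By Proposition 9, the value in every order is at least
$$\Big(1-\frac1e\Big)c+\frac{EA-c}e\ge\frac{EA}2.$$

Now suppose that $c<T$, so that every value of at least $T$ is accepted. We claim that the algorithm earns at least $f(S)$ from a remaining set $S$ in every order. Let $i$ arrive next, and put $R=S-i$. Accepted values are at least $f(R)$, and $f(R)\le T$. By induction, the algorithm earns at least
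$$f(R)+E\big[(X_i-f(R))\mathbf 1\{i\text{ is accepted}\}\big]\ge f(R)+E[(X_i-T)^+]\ge f(S).$$
Since $U(T)\ge EA-T=T$, we have $f([n])=T$. This proves the guarantee for every order.

Our algorithm departs from the static one only by rejecting a value below $f(R)$. By the claim, such a value is below its own continuation value. Backward induction therefore shows that it earns at least as much as the static algorithm in each fixed order. Averaging over orders gives $(1-1/e)EA$.

Finally, $1/2$ cannot be improved even against $OPT$ [18]. For $n$ independent Bernoulli values of mean $1/n$, we have $EA=1$ and $OPT\to1-1/e$. Hence the second constant cannot be improved either. $\square$

The extension to XOS buyers uses the standard tools of resampling the other buyers and passing to a supporting additive function, as in [7, 12].

**Proof of Corollary 5.** Fix a rule that selects an optimal allocation for each profile of valuations. When buyer $i$ arrives with valuation $v_i$, draw fresh independent valuations for all other buyers. Let $A_i$ be his bundle in the optimal allocation of the resulting profile. Choose a nonnegative additive function $a_i\le v_i$ with $a_i(A_i)=v_i(A_i)$. For each good $j$, put $W_{ij}=a_i(\{j\})\mathbf 1\{j\in A_i\}$.

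The vectors $(W_{ij})_j$ are independent across buyers, and their distributions do not depend on the order. Each resampled profile has the distribution of the true profile. Hence $\sum_{i,j}E[W_{ij}]$ is the expected optimal welfare, and $\sum_i\Pr[W_{ij}>0]\le1$ for every $j$. The last inequality gives, for every $c\ge0$,
$$\sum_iE[W_{ij}]\le c+\sum_iE[(W_{ij}-c)^+].$$
So the single-item instance $(W_{1j},\dots,W_{nj})$ has ex-ante value at least $\sum_iE[W_{ij}]$.

Ignore goods for which this sum is zero. For every other good, run the algorithm of Theorem 4 on its instance and give the good to the accepted buyer. A buyer who receives the bundle $B_i$ has value at least $a_i(B_i)\ge\sum_{j\in B_i}W_{ij}$. Summing each guarantee of Theorem 4 over the goods proves the corollary. $\square$

## 6 $(\frac12,0.7)$-Competitive Ratio Using a Cap

Throughout this section we scale the values so that $OPT=1$. Fix a cutoff with $y>0$. Let $Z_1,\dots,Z_n$ be independent, with $Z_i$ distributed as $X_i$ conditioned on $i$ being low. The thresholds of Algorithm Capped Prophet Secretary satisfy $V_c(\emptyset)=0$ and
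$$V_c(S)=\frac1{|S|}\sum_{i\in S}\Big(H_i+e^{-\lambda_i}E\big[\max\{Z_i,V_c(S-i)\}\big]\Big).\tag{2}$$
Its value in random order is $V_c([n])$.

We first bound its value in an arbitrary order. We then prove two bounds on $V_c([n])$, one for large caps and one for small caps. Finally, we choose the cap.

**Lemma 11.** *The capped algorithm earns at least $w([n])$ in every order.*

**Proof.** By (2), Proposition 10 and induction, $V_c(S)\ge\Phi(S)\ge w(S)$ for every $S$. Proposition 9 therefore applies. $\square$

**Lemma 12.** $V_c([n])\ge\min\{c,\Gamma\}$.

**Proof.** If some set has $V$-value greater than $c$, let $Q$ be an inclusion-minimal such set. Otherwise let $Q=[n]$. In both cases, every proper subset of $Q$ has $V$-value at most $c$, and $\min\{c,V(Q)\}\ge\min\{c,\Gamma\}$.

We prove by induction that $V_c(S)\ge\min\{c,V(S\cap Q)\}$. Put $P=S\cap Q$, and consider the terms of (2).

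For $i\in S\setminus Q$, a high value is at least $c$, and a low value yields at least $V_c(S-i)\ge\min\{c,V(P)\}$. So this term is at least $\min\{c,V(P)\}$.

For $i\in P$, we have $V(P-i)\le c$, and induction gives $V_c(S-i)\ge V(P-i)$. High values are also at least $V(P-i)$. So this term is at least $E[\max\{X_i,V(P-i)\}]$. If $P$ is nonempty, these lower bounds average to $V(P)$ over $i\in P$.

This completes the induction, and $S=[n]$ gives the lemma. $\square$

For small caps, we apply the prophet secretary inequality to a problem with opportunity costs. The use of rare prizes as a reward for waiting is standard; see [23, Section 2].

**Lemma 13.** *Let $\tilde Z_1,\dots,\tilde Z_n$ be independent, bounded and nonnegative. Let $\ell_i\ge0$, and write $\ell(S)=\sum_{i\in S}\ell_i$. Define $G(\emptyset)=0$ and*
$$G(S)=\frac1{|S|}\sum_{i\in S}E\big[\max\{\tilde Z_i-\ell(S-i),\,G(S-i)\}\big].$$
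*Then $G\ge0$, and for every $\gamma\in[0,\Gamma]$,*
$$G([n])\ge\gamma E[\max_i\tilde Z_i]-(1-\gamma)\ell([n]).$$

**Proof.** Nonnegativity follows by induction. Add to each $\tilde Z_i$ an independent rare prize with mean $\ell_i$ and probability $\epsilon$. Let $V^\epsilon$ be the optimal random-order value function of this instance. By induction,
$$V^\epsilon(S)\le\frac1{|S|}\sum_{i\in S}\Big(\ell_i+E\big[\max\{\tilde Z_i,\ \ell(S-i)+G(S-i)\}\big]\Big)=\ell(S)+G(S).$$
Considering the outcomes in which at most one prize appears, the expected maximum of the instance is at least
$$(1-\epsilon)^nE[\max_i\tilde Z_i]+(1-\epsilon)^{n-1}\ell([n]).$$
By the definition of $\Gamma$, $V^\epsilon([n])$ is at least $\gamma$ times this quantity. Let $\epsilon\to0$. $\square$

Accepting a low value $x$ while $R$ remains gives up the amount $\Phi(R)$, which is not additive in $R$. The next lemma replaces it by an additive cost. Call $\alpha,\beta\ge0$ *admissible* if
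$$\alpha h(b)+\beta b\ge1\qquad\text{for all }b\in[0,\lambda].$$

**Lemma 14.** *Let $\alpha,\beta$ be admissible. Put $\ell_i=\alpha u_i+\beta c\lambda_i$. For $x\in[0,c]$, put $\tilde x=\big(c-\alpha(c-x)/g(\lambda)\big)^+$. Then for every set $R$,*
$$e^{\lambda(R)}\big(x-\Phi(R)\big)^+\ge\tilde x-\ell(R).$$

**Proof.** The claim is clear if $\tilde x=0$, so assume $\tilde x>0$. With $b=\lambda(R)$, we have
$$e^b\big(x-\Phi(R)\big)=c-e^b(c-x)-\frac{u(R)}{h(b)}.$$
Let $\mu=\min\{1,\alpha h(b)\}\in[0,1]$. The positive part of a real number is at least $\mu$ times that number. Moreover,
$$\mu\ge1-\beta b,\qquad \mu e^b\le\frac\alpha{g(b)}\le\frac\alpha{g(\lambda)},\qquad\frac\mu{h(b)}\le\alpha.$$
Therefore
$$e^b\big(x-\Phi(R)\big)^+\ge(1-\beta b)c-\frac{\alpha(c-x)}{g(\lambda)}-\alpha u(R)=\tilde x-\ell(R).\qquad\square$$

**Lemma 15.** *Let $\alpha,\beta$ be admissible and $\gamma\in[0,\Gamma]$. Then*
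$$V_c([n])\ge F:=Ac+BU-K(c+U-1),$$
*where*
$$A=1-(1-\gamma)(1+\beta\lambda)e^{-\lambda},\qquad B=g(\lambda)-(1-\gamma)\alpha e^{-\lambda},\qquad K=\frac{\gamma\alpha}{g(\lambda)}.$$

**Proof.** Take $\ell_i$ from Lemma 14, and let $\tilde Z_i$ be the image of $Z_i$ under the map $x\mapsto\tilde x$. Define $G$ as in Lemma 13. We prove by induction that
$$V_c(S)\ge\Phi(S)+e^{-\lambda(S)}G(S).\tag{3}$$
Both sides vanish for $S=\emptyset$. Let $i\in S$ and $R=S-i$. The induction hypothesis, the inequality $G(R)\ge0$ and Lemma 14 give
$$\begin{aligned}
\max\{Z_i,V_c(R)\}&\ge\Phi(R)+e^{-\lambda(R)}\max\big\{e^{\lambda(R)}(Z_i-\Phi(R))^+,\ G(R)\big\}\\
&\ge\Phi(R)+e^{-\lambda(R)}\max\big\{\tilde Z_i-\ell(R),\ G(R)\big\}.
\end{aligned}$$
Substitute this into (2). By Proposition 10, the terms $H_i+e^{-\lambda_i}\Phi(R)$ average to at least $\Phi(S)$. The remaining terms average to $e^{-\lambda(S)}G(S)$. This proves (3).

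Next, let $D=E[(c-M)^+]$. From $1=c-D+E[(M-c)^+]$ and $E[(M-c)^+]\le U$, we get $D\le c+U-1$. The variable $(c-M)^+$ equals $c-M$ when all customers are low, and is zero otherwise. Hence $E[c-\max_iZ_i]=D/y$, and
$$E[\max_i\tilde Z_i]\ge c-\frac{\alpha(c+U-1)}{y\,g(\lambda)}.$$
Combining this with (3) and Lemma 13 yields
$$V_c([n])\ge c(1-y)+g(\lambda)U+\gamma\Big(yc-\frac{\alpha(c+U-1)}{g(\lambda)}\Big)-(1-\gamma)y(\alpha U+\beta c\lambda).$$
The right side is $F$. $\square$

We choose the cap by raising it until either Lemma 12 suffices or the bound of Lemma 11 has no slack.

**Lemma 16.** *Let $\rho\le1/2\le t$. There is a cutoff with $c\ge1/2$ and $y\ge1/2$ such that either*

1. *$w([n])\ge\rho$ and $c\ge t$, or*
2. *$w([n])=\rho$ and $c\le t$.*

**Proof.** Take the first point of the cutoff curve at which both $c$ and $y$ are at least $1/2$. One of them equals $1/2$ there. Since $U\ge1-c$,
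$$w([n])\ge c(1-y)+y(1-c)=\tfrac12.$$
If $c\ge t$, the first alternative holds. Otherwise follow the curve until $c=t$. Either the first alternative holds at that point, or by continuity the second holds on the way. $\square$

**Proof of Theorem 1.** Apply Lemma 16 with $\rho=1/2$ and $t=0.7$. By Lemma 11, the capped algorithm earns at least $1/2$ in every order. If $c\ge0.7$, Lemma 12 finishes the proof. We may therefore assume
$$\tfrac12\le c\le0.7,\qquad0\le\lambda\le\ln2,\qquad U=c-\big(c-\tfrac12\big)e^\lambda.\tag{4}$$

We use Lemma 15 with $\gamma=0.7226$, $\alpha=1.024$ and $\beta=0.422$. For $b\le\ln2<0.7$, inequality (1) gives $h(b)\ge1-b/2+0.0826\,b^2$. Thus
$$\alpha h(b)+\beta b-1\ge0.024-0.09\,b+0.0845\,b^2>0,$$
because $0.09^2<4\cdot0.024\cdot0.0845$. So the pair is admissible.

For fixed $\lambda$, substituting (4) makes $F$ an affine function of $c$. It suffices to prove $F\ge0.7$ at $c=1/2$ and at $c=0.7$. Let
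$$\sigma(\lambda)=A+B=1+g(\lambda)-e^{-\lambda}(0.5614576+0.1170628\,\lambda).$$
Its derivative is
$$\sigma'(\lambda)=-e^{-\lambda}\big(\varphi(\lambda)-0.4443948-0.1170628\,\lambda\big).$$
The power series of $\varphi$ shows that $(\varphi(\lambda)-\frac12)/\lambda$ increases from $1/6$. At $\ln2$ it is less than $0.21$. Hence, on $[0,\ln2]$,
$$0\ge\sigma'(\lambda)\ge-0.093(\lambda+0.6)e^{-\lambda}\ge-0.093\,e^{-0.4}\ge-0.063.\tag{5}$$

*The endpoint $c=1/2$.* Here $U=1/2$ and $F=\sigma(\lambda)/2$. By (5),
$$2F\ge\sigma(\ln2)=1+\frac1{2\ln2}-\frac{0.5614576+0.1170628\ln2}2>1.72134-0.32130>1.4.$$

*The endpoint $c=0.7$.* Here $U=0.7-0.2e^\lambda$, and
$$F=0.7\,\sigma(\lambda)-0.2\,e^\lambda B-0.2\,K(2-e^\lambda).$$
We bound the three terms in turn. By (5) and $\sigma(0)=1.4385424$,
$$0.7\,\sigma(\lambda)\ge1.0069-0.0441\,\lambda.$$
Since $e^\lambda B=1+\lambda\varphi(\lambda)-0.2840576$,
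$$0.2\,e^\lambda B\le0.1432+0.1\,\lambda+0.042\,\lambda^2.$$
Finally, $0\le2-e^\lambda\le1-\lambda-\lambda^2/2$, and (1) gives $1/g(\lambda)\le1+\lambda/2+\lambda^2/12$. As $0.2\gamma\alpha<0.148$,
$$0.2\,K(2-e^\lambda)\le0.148\Big(1-\frac\lambda2-\frac{11\lambda^2}{12}\Big).$$
Together these give
$$F\ge0.715-0.071\,\lambda+0.093\,\lambda^2\ge0.715-\frac{0.071^2}{4\cdot0.093}>0.7.\qquad\square$$

**Proof of Theorem 2.** Apply Lemma 16 with $\rho=1/3$ and $t=\Gamma$. By Lemmas 11 and 12, it remains to prove $V_c([n])\ge\Gamma$ when
$$\tfrac12\le c\le\Gamma,\qquad c(1-y)+yU=\tfrac13.$$
In this case $U\le1/3$, and so $c\ge1-U\ge2/3$. Also,
$$1-y=\frac{1/3-U}{c-U}\le3\Big(c-\frac23\Big)<0.169,$$
which implies $\lambda<0.19$.

We use Lemma 15 with $\gamma=\Gamma$, $\alpha=1$ and $\beta=1/2$. This pair is admissible by (1). For $\lambda<0.19$ we have
$$e^{-\lambda}\le1-\lambda+\frac{\lambda^2}2,\qquad g(\lambda)\ge1-\frac\lambda2+0.15\lambda^2,\qquad\frac1{g(\lambda)}\le1+\frac\lambda2+\frac{\lambda^2}{12}.$$
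Together with $\Gamma\le0.7227$, these give
$$\begin{aligned}
A-\Gamma&=(1-\Gamma)\big(1-(1+\lambda/2)e^{-\lambda}\big)\ge0.2773\Big(\frac\lambda2-\frac{\lambda^3}4\Big)\ge0.135\,\lambda,\\
B-\Gamma&=g(\lambda)-1+(1-\Gamma)(1-e^{-\lambda})\ge-0.223\,\lambda,\\
K-\Gamma&=\Gamma\big(1/g(\lambda)-1\big)\le0.373\,\lambda.
\end{aligned}$$
Since $U\le1/3$ and $0\le c+U-1\le c-2/3$, we conclude that
$$F-\Gamma=(A-\Gamma)c+(B-\Gamma)U-(K-\Gamma)(c+U-1)\ge\lambda(0.174-0.238\,c)\ge0.\qquad\square$$

## 7 Lower Bounds for Identity-Blind and Mean-Only Algorithms

Both proofs start from the classical hard instance, a deterministic value followed by a rare prize. We add customers of value zero, so that the algorithm cannot tell whether the prize has already passed.

### 7.1 $5/8$-Lower Bound for Identity-Blind Algorithms

**Proof of Theorem 7.** Take one customer of value $1$, a rare prize with mean $1+\delta$ and probability $\delta^2$, and $n-2$ customers of value zero. Then $OPT=2+\delta-\delta^2$. Let $q_k$ be the probability that the algorithm, shown $k-1$ zeros followed by a one, stops at the one.

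For $k<n$, consider an order with the one at step $k$ and the prize last. The guarantee for this order gives
$$\frac{2+\delta-\delta^2}2\le q_k+(1-q_k)(1+\delta).$$
Hence $q_k\le(1+\delta)/2$.

Now consider any order with the one at step $k$. If the prize comes later, the algorithm earns at most $q_k+(1-q_k)(1+\delta)\le1+\delta$. If the prize comes earlier, it earns at most $1+\delta+q_k$, because a failed prize looks like any other zero.

In random order, the prize comes earlier with probability $1/2$, and $k=n$ with probability $1/n$. Therefore
$$\gamma\le\frac{\frac54(1+\delta)+\frac1n}{2+\delta-\delta^2}.$$
Letting $\delta\to0$ and $n\to\infty$ gives $\gamma\le5/8$. $\square$

By Theorems 6 and 7, the best random-order ratio of an identity-blind algorithm that keeps $1/2$ in every order lies between $0.6106$ and $0.625$.

### 7.2 $1/2$-Lower Bound for Mean-Only Algorithms

**Proof of Theorem 8.** Every instance below has $n$ customers and $OPT=1$, so the algorithm starts with the same information on all of them. Fix $\delta\in(0,1/2)$, and let $a=1/2-\delta$.

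Fix $k\le n-2$ and any sequence of $k$ distinct identities. Let $q$ be the probability that the algorithm stops at step $k$ when these customers show the values $0,\dots,0,a$. We claim that $q\le\eta/\delta$.

To see this, make these $k$ values deterministic. Follow them with a deterministic value $b=1/(2-\epsilon)$, then a rare prize with mean $b$ and probability $\epsilon$, and then zeros. This instance has $OPT=(1-\epsilon)b+b=1$. No algorithm earns more than $b$ in expectation after step $k$. Hence
$$\tfrac12-\eta\le qa+(1-q)b.$$
The probability $q$ does not depend on $\epsilon$, so letting $\epsilon\to0$ proves the claim.

Now take one customer of value $a$, a rare prize with probability $\epsilon$ and mean $L=1-(1-\epsilon)a>a$, and $n-2$ zeros. Again $OPT=1$. If the prize comes after $a$, the algorithm earns at most $L$. If the prize comes before $a$, and $a$ is among the first $n-2$ arrivals, the claim bounds its value by $L+a\eta/\delta$. In every remaining order, $a$ is one of the last two arrivals and the value is at most $L+a$. Averaging over a random order and using $a\le1/2$ gives
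$$\gamma\le L+\frac\eta{4\delta}+\frac1n.$$
As $\epsilon\to0$, $L$ tends to $\frac12+\delta$. Choosing $\delta=\sqrt\eta/2$, or letting $\delta\to0$ when $\eta=0$, completes the proof. $\square$

## References

[1] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. In *FOCS*, 2011.

[2] Y. Azar, A. Chiplunkar, and H. Kaplan. Prophet secretary: Surpassing the $1-1/e$ barrier. In *EC*, 2018.

[3] S. Banerjee, T. Jiang, and K. Munagala. The price of universality in prophet inequalities. arXiv:2612.18802, 2026.

[4] L. Chen, N. Sun, and Z. G. Tang. Setting targets is all you need: Improved order competitive ratio for online selection. In *EC*, 2024.

[5] Z. Chen, Z. Huang, D. Li, and Z. G. Tang. Prophet secretary and matching: The significance of the largest item. In *SODA*, 2025.

[6] J. Correa, R. Saona, and B. Ziliotto. Prophet secretary through blind strategies. *Mathematical Programming*, 190:483–521, 2021.

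[7] S. Ehsani, M. Hajiaghayi, T. Kesselheim, and S. Singla. Prophet secretary for combinatorial auctions and matroids. In *SODA*, 2018.

[8] H. Esfandiari and M. Hajiaghayi. Prophet secretary for matroids and XOS valuations: A separation at $1-1/e$ and a 0.6767 guarantee for i.i.d. weights. arXiv:2611.06891, 2026.

[9] H. Esfandiari, M. Hajiaghayi, V. Liaghat, and M. Monemizadeh. Prophet secretary. In *ESA*, 2015. arXiv:1507.01155.

[10] T. Ezra, M. Feldman, N. Gravin, and Z. G. Tang. "Who is next in line?" On the significance of knowing the arrival order in Bayesian online settings. In *SODA*, 2023.

[11] T. Ezra, M. Feldman, and Z. G. Tang. Choosing behind the veil: Tight bounds for identity-blind online algorithms. In *EC*, 2024.

[12] M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. In *SODA*, 2015.

[13] Y. Feng, Y. Jin, X. Wu, and X. Xiang. Mean-only prophet inequalities. arXiv:2610.24711, 2026.

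[14] T. Jiang, H. Li, Z. G. Tang, and X. Wu. Optimal non-adaptive algorithm for prophet secretary. arXiv:2612.29565, 2026.

[15] H. Kaplan, D. Naori, and D. Raz. Competitive analysis with a sample and the secretary problem. In *SODA*, 2020.

[16] G. Kehne and T. Kesselheim. Prophet and secretary at the same time. arXiv:2511.09531, 2025.

[17] R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. In *STOC*, 2012.

[18] U. Krengel and L. Sucheston. On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces*, 1978.

[19] E. Lee and S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. In *ESA*, 2018.

[20] D. Li. Breaking 0.70 in prophet secretary using only the mean: A simple two-stage running-max algorithm and precommitted limits. arXiv:2611.40741, 2026.

[21] V. Mirrokni, S. Oveis Gharan, and M. Zadimoghaddam. Simultaneous approximations for adversarial and stochastic online budgeted allocation. In *SODA*, 2012.

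[22] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12:1213–1216, 1984.

[23] N. Singhal. The sharp prophet secretary inequality. arXiv:2612.26657, 2026.
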